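# Limits of Uniform Convergence for Learning Enabled Optimization with Non-parametric Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust LEON algorithm of Diao and Sen solves a convex stochastic program conditioned on a predictor value, using locally weighted subgradients from fresh batches of data. This paper asks whether one data stream serves all predictor values at once. We assume Lipschitz costs on a bounded region, a conditional cost that is Hölder in the predictor, and a predictor density bounded above and below on a cube. With k nearest neighbors (kNN) or the self-normalized naive kernel, convergence is uniform at a rate independent of the decision dimension. With the Epanechnikov and quartic kernels, no such guarantee exists. For a scalar predictor, their worst-case uniform optimality gap vanishes if and only if the decision dimension is of smaller order than the local sample size of an averaging window. In infinite dimension, we construct one instance, with response independent of the predictor, on which each fixed predictor value gives almost sure convergence, yet almost surely the algorithm fails on a dense $G_\delta$ set of values. The construction also shows that, in dimension linear in the sample size, the guarantee of one-pass stochastic gradient descent does not hold uniformly over even an arbitrarily short interval of standard step sizes.

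**Keywords:** mini-batch first-order method, uniform convergence, lower bounds, k-NN estimation, kernel estimation

## 1 Introduction

Bertsimas and Kallus [3] studied decisions made after a predictor $Z$ is observed and before the response $W$ is known:

$$c^*(z)=\min_{x\in X} f(x,z),\qquad f(x,z)=\mathbb E[F(x,W)\mid Z=z]. \tag{1}$$

Diao and Sen [7] solve (1) by a first-order method, Robust LEON, which follows the step size rule of robust stochastic approximation [10]. Its output $\tilde x_q(z)$ averages the $T_q$ iterates of the $q^{th}$ window. For fixed $z$, they prove that

$$\mathrm{gap}_q(z)=f(\tilde x_q(z),z)-c^*(z)$$

tends to zero in expectation. Their framework treats kNN and the naive, Epanechnikov and quartic kernels alike. They leave open how the method performs over all realizations of the predictor, and at what rate.

We read this as a question about $\sup_z \mathrm{gap}_q(z)$, the error of the whole policy computed from one data stream. One might expect continuous kernels to be the easier case, since their weights vary continuously with $z$. The opposite is true.

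**Example 1.** Let $Z$ be uniform on $[0,1]$ and independent of $W$, so that there is no smoothing bias. Use bandwidth $N^{-1/5}$ for a batch of size $N$, and let $n$ be the decision dimension. By the results below, the following hold with high probability for convex Lipschitz costs.

- With kNN, the uniform gap is $O(\sqrt{\log q/q})$ for every $n$.
- With the Epanechnikov kernel, the same bound holds at each fixed $z$.
- With the Epanechnikov kernel, the worst-case uniform gap has order $q^{-1/2}+\min\{1,n/q^{13/5}\}$, up to a logarithm.

The closest earlier results concern overfitting in stochastic convex optimization without predictors. Feldman [8] showed that an empirical minimizer based on $M$ observations can have gap of order $\min\{1,n/M\}$. Carmon, Livni and Yehudayoff [6] proved the upper bound $n/M+M^{-1/2}$, up to a logarithm, and Burla and Livni [4] showed that all empirical minimizers can fail. Bassily et al. [2] quantified the instability of nonsmooth gradient methods. Full-batch gradient descent can be steered to a bad point [1, 9, 12], and so can stochastic gradient descent (SGD) from its second pass onward [14]. These steering arguments record the sample in the iterate and then rely on its reuse. Robust LEON never reuses an observation. For problem (1), rates for kernel-based methods appear in [5, 13]. We are not aware of an earlier lower bound on uniformity over $z$ for a one-pass method.

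Our construction borrows Feldman's random cost and the device of moving in a fresh direction at each step [1, 2]. The new ingredient is that a single real parameter can select any sequence of moves, including one that depends on future observations. Our matching upper bound extends the theorem of [6] from single decisions to slowly moving sequences of decisions.

Sections 2 and 3 give the mathematical and algorithmic settings. Section 4 treats kNN and the naive kernel. Section 5 contains the main results, on the Epanechnikov and quartic kernels. Section 6 discusses their limitations, and the Appendix contains the auxiliary proofs.

## 2 Mathematical Setting

We work under the following assumptions.

**(B1) (Convex Lipschitz cost)** $X$ is a closed convex subset of the unit ball of $\mathbb R^n$ or $\ell^2$, and $0\in X$. The cost $F$ is measurable, $F(\cdot,w)$ is convex and 1-Lipschitz on the whole space, and $F(0,w)=0$. The function $G(x,w)$ is any measurable choice of subgradient.

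**(B2) (Data)** The pairs $(Z,W)$ are i.i.d., and $Z$ has a density on $[0,1]^d$ that is bounded above and away from zero.

**(B3) (Continuity in the predictor)** There are $C_f\ge0$ and $p>0$ such that $|f(x,z)-f(x,z')|\le C_f\|z-z'\|^p$ for all $x\in X$ and all $z,z'$.

The condition $F(0,w)=0$ is a normalization, since subtracting $F(0,w)$ changes neither iterates nor gaps. Assumption **B2** is stronger than the support condition of [7]. Like [7], we assume no continuity of subgradients in $z$.

Positive constants $c,C$ may change from line to line. They depend only on $d$, $p$, the density bounds and the fixed parameters of the algorithm. They never depend on $n$, $q$ or $C_f$.

The first lemma adapts the Bregman decomposition of [6] to conditional expectations.

**Lemma 1 (Decomposition of the cost).** *Suppose **B1** holds in $\mathbb R^n$, and let $0<\varepsilon\le1$. There are measurable functions $D,\Xi$ with*

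$$F(x,w)=c^*(z)-\varepsilon+D(x;z,w)+\Xi(x;z,w)$$

*such that the following hold:*

*(1) $\Xi$ is affine and 2-Lipschitz in $x$, $|\Xi|\le7$ on $X$, and $\mathbb E[\Xi(x;z,W)\mid Z=z]=0$.*

*(2) $D$ is convex and 3-Lipschitz in $x$, and $0\le D\le10$ on $X$.*

*Proof.* See the Appendix. ■

In the next lemma, the sequence $(y_j)$ may depend on the entire sample. The proof combines the dynamic regret argument of Zinkevich [15] with the idea of deriving tail bounds from regret bounds [11].

**Lemma 2 (Slowly moving decisions).** *Let $X\subset\mathbb R^n$ be as in **B1**. Let $D_1,\dots,D_M$ be i.i.d. convex 3-Lipschitz functions on $\mathbb R^n$ with mean $\bar D$ and with $0\le D_j\le10$ on $X$. Fix $\Lambda\ge0$. With probability at least $1-\delta$, every sequence $y_1,\dots,y_M\in X$ with $\sum_j\|y_{j+1}-y_j\|\le\Lambda$ has an average $\bar y$ that satisfies*

$$\bar D(\bar y)\le\frac2M\sum_{j=1}^M D_j(y_j)+C\left[\sqrt{\frac{1+\Lambda}{M}}+\frac{n\log(e+M/n)+\log(1/\delta)}{M}\right].$$

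*Proof.* See the Appendix. ■

## 3 Algorithmic Setting

We use the algorithm of [7], with its radius and subgradient bounds normalized to one.

**Robust LEON**

1. (Data) Fix positive integers $N_0,\Delta,m$. Batch $l\ge0$ consists of $N_l=N_0+l\Delta$ fresh pairs $(Z_{l,i},W_{l,i})$. All values of $z$ use the same batches.
2. (Windows) Put $T_q=mq$, $L_q=mq(q-1)/2$ and $I_q=\{L_q,\dots,L_{q+1}-1\}$. For $l\in I_q$, put $\gamma_l=T_q^{-1/2}$.
3. (Update) Starting from $x_0=0$, set
$$x_{l+1}=\Pi_X\Big(x_l-\gamma_l\sum_i v_{l,i}(z)\,G(x_l,W_{l,i})\Big). \tag{2}$$
4. (Averaging) Output $\tilde x_q(z)=T_q^{-1}\sum_{l\in I_q}x_{l+1}$.

The kNN weights equal $1/k$ on the $k$ nearest predictors in the batch, where $k\le N_0$ is fixed and ties are broken by index. The self-normalized kernel weights are

$$v_{l,i}(z)=\frac{K((z-Z_{l,i})/h_l)}{\sum_jK((z-Z_{l,j})/h_l)},\qquad h_l=c_hN_l^{-\beta},\quad 0<\beta<1/d, \tag{3}$$

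with $0/0=0$. The naive kernel is the indicator of the unit ball.

We call the weights *tapered* if $K$ is the Epanechnikov kernel $(1-\|u\|^2)_+$ or the quartic kernel $(1-\|u\|^2)_+^2$. For tapered weights we also allow the denominator in (3) to be replaced by its expectation, which is the version analyzed in [7].

Write $v_l=(v_{l,i})_i$, and define

$$\omega_l(z)=\sum_i v_{l,i}(z),\qquad \bar h_q=h_{L_q},\qquad b_q=N_{L_q}\bar h_q^{\,d}\asymp q^{2(1-\beta d)},\qquad \nu_q=T_qb_q.$$

Thus $\nu_q$ is the order of the local sample size in window $q$. For each $q$, partition $[0,1]^d$ into congruent cubes whose diameter is of order $\bar h_q$ and at most $\frac12\min_{l\in I_q}h_l$.

**Lemma 3 (Regularity of the weights).** *Under **B2**, there is an event $\mathcal E_q$, determined by the predictors, with $\mathbb P(\mathcal E_q)\ge1-Cq^{-2}$. On $\mathcal E_q$, the following hold for all $l\in I_q$ and all $z,z'$, where (2)–(4) refer to tapered weights:*

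*(1) Each cube contains between $cb_q$ and $Cb_q$ predictors of batch $l$, and at least two distinct ones.*

*(2) $\frac12\le\omega_l(z)\le2$ and $v_{l,i}(z)\le C/b_q$. If $z$ and $Z_{l,i}$ lie in the same cube, then $v_{l,i}(z)\ge c/b_q$.*

*(3) $\sum_i|v_{l,i}(z)-v_{l,i}(z')|\le q^C\|z-z'\|$.*

*(4) If $d=1$, then $z\mapsto v_l(z)$ is injective.*

*Proof.* See the Appendix. ■

We also need the standard subgradient inequality, which holds on every sample path.

**Lemma 4 (Pathwise reduction).** *Suppose $\omega_l(z)\le2$ for $l\in I_q$, and write $T=T_q$. Then $\|x_{l+1}-x_l\|\le2T^{-1/2}$ for these $l$, and for every $x\in X$,*

$$\frac1T\sum_{l\in I_q}\sum_i v_{l,i}(z)\,[F(x_l,W_{l,i})-F(x,W_{l,i})]\le\frac4{\sqrt T}. \tag{4}$$

*Moreover, $\bar x_q=T^{-1}\sum_{l\in I_q}x_l$ lies within $2/T$ of $\tilde x_q$.*

*Proof.* The weighted subgradient has norm at most 2, and projection is non-expansive. By convexity, the inner sum in (4) is therefore at most

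$$\frac{\|x_l-x\|^2-\|x_{l+1}-x\|^2}{2\gamma_l}+2\gamma_l.$$

Sum over $l$ and use $\operatorname{diam}X\le2$. The last claim also follows by telescoping. ■

## 4 Robust LEON with kNN Estimation

With kNN weights, varying $z$ produces only polynomially many runs of the algorithm. A union bound then suffices.

**Theorem 1 (Dimension-free uniform convergence).** *Suppose **B1**–**B3** hold, in $\mathbb R^n$ or $\ell^2$. Use kNN weights and put $\rho_q=(q^{-2}\log q)^{1/d}$, or use the self-normalized naive kernel and put $\rho_q=\bar h_q$. With probability at least $1-Cq^{-2}$,*

$$\sup_z\mathrm{gap}_q(z)\le C\Big(C_f\rho_q^p+\sqrt{\log q/T_q}\Big). \tag{5}$$

*For tapered weights, (5) holds with $\rho_q=\bar h_q$ if $z$ is restricted to a deterministic set of at most $q^a$ points. The constant then also depends on $a$.*

*Proof.* With probability at least $1-Cq^{-2}$, throughout window $q$ we have $\omega_l(z)\in[\frac12,2]$, and only predictors within $C\rho_q$ of $z$ receive weight. For kernels this follows from Lemma 3. For kNN, apply the Chernoff bound to cubes of side $C\rho_q$: each contains at least $k$ predictors of each batch in the window. Condition on predictors with these properties.

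The run depends on $z$ only through the array $(v_l(z))_{l<L_{q+1}}$, which involves $O(q^4)$ observations. For kNN and the naive kernel, this array is determined by the signs of the functions

$$\|z-Z_{l,i}\|^2-\|z-Z_{l,j}\|^2\quad\text{or}\quad\|z-Z_{l,i}\|^2-h_l^2.$$

These functions are affine in $(z,\|z\|^2)\in\mathbb R^{d+1}$, so there are at most $q^C$ arrays. In the tapered case, this count holds by assumption.

Choose a representative $z'$ for each array, and apply (4) with $x$ a minimizer of $f(\cdot,z')$. The $l^{th}$ inner sum has absolute value at most 4. Given the earlier responses, its mean is at least

$$\tfrac12[f(x_l,z')-c^*(z')]-CC_f\rho_q^p.$$

Azuma's inequality, a union bound and convexity give (5) at all representatives. Any $z$ with the same array as $z'$ has the same output and lies within $C\rho_q$ of $z'$. Assumption **B3** completes the proof. ■

By the Borel–Cantelli lemma, kNN and the naive kernel converge uniformly almost surely. Tapered weights converge almost surely at each fixed $z$.

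## 5 Robust LEON with Kernel Estimation

### 5.1 An upper bound

With tapered weights, $z$ indexes a continuum of runs. We control them using only inequality (4) and the slow movement of the iterates.

**Theorem 2 (Uniform convergence in finite dimension).** *Suppose **B1**–**B3** hold in $\mathbb R^n$ and the weights are tapered. With probability at least $1-Cq^{-2}$,*

$$\sup_z\mathrm{gap}_q(z)\le C\left[C_f\bar h_q^{\,p}+\frac1{\sqrt{T_q}}+\sqrt{\frac{\log q}{b_q\sqrt{T_q}}}+\frac n{\nu_q}\log\Big(e+\frac{\nu_q}n\Big)\right]. \tag{6}$$

*If $\beta d<3/4$, the third term can be omitted.*

*Proof.* We may assume $q$ is large. Drop the index $q$, and apply Lemma 1 with $\varepsilon=T^{-1/2}$. For each cube $Q$, let $x_Q$ minimize $f$ at the center of $Q$. For an observation $(Z,W)$,

$$F(x,W)-F(x_Q,W)=D(x;Z,W)+\langle\zeta,(x,1)\rangle+[c^*(Z)-f(x_Q,Z)-\varepsilon], \tag{7}$$

where $\zeta\in\mathbb R^{n+1}$ is defined by

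$$\langle\zeta,(x,1)\rangle=\Xi(x;Z,W)-F(x_Q,W)+f(x_Q,Z).$$

We have $\|\zeta\|\le C$ and $\mathbb E[\zeta\mid Z]=0$. For $z\in Q$, we insert (7) into (4) and treat the three terms in turn.

*The last term.* For observations with positive weight, **B3** shows that the bracket is at least $-\varepsilon-CC_f\bar h^p$.

*The affine term.* Condition on predictors in $\mathcal E_q$. Put $\bar\zeta_l(z)=\sum_iv_{l,i}(z)\zeta_{l,i}$ and $t_0=\lceil\sqrt T\rceil$. Lemma 3 gives $\sum_iv_{l,i}(z)^2\le C/b$.

Fix $z$ and a stretch of at most $t_0$ consecutive indices. The norm of $\sum_l\bar\zeta_l(z)$ over this stretch has mean at most $C\sqrt{t_0/b}$. By the bounded differences inequality, it exceeds its mean by $s\sqrt{t_0/b}$ with probability at most $e^{-cs^2}$. Take a union bound over all cubes, all stretches and a grid of $z$ of polynomial size, and then use Lemma 3(3). With probability at least $1-q^{-2}$, all these norms are at most $C\sqrt{t_0\log q/b}$, for every $z$.

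Split $I_q$ into at most $2T/t_0$ stretches of length at most $t_0$. On each, the iterates have total variation at most 4. Summation by parts gives

$$\Big|\frac1T\sum_{l\in I_q}\langle\bar\zeta_l(z),(x_l,1)\rangle\Big|\le C\sqrt{\frac{\log q}{b\sqrt T}}.$$

*The non-negative term.* From each batch in the window, select the first $b'=\lceil cb\rceil$ observations with predictor in $Q$. To define these on the whole probability space, extend each batch to an infinite i.i.d. sequence. The $M=Tb'\asymp\nu$ selected observations are then i.i.d. with the law of $(Z,W)$ given $Z\in Q$. On $\mathcal E_q$, they belong to the actual batches and have weight at least $c/b$.

Let $D_1,\dots,D_M$ be their functions $D$, in order. Let $(y_j)$ list each $x_l$, $l\in I_q$, exactly $b'$ times. This sequence has average $\bar x_q$ and total variation at most $2\sqrt T$. Since $D\ge0$, we may discard the other observations, and (4) yields

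$$\frac1M\sum_jD_j(y_j)\le C\left[C_f\bar h^p+\frac1{\sqrt T}+\sqrt{\frac{\log q}{b\sqrt T}}\right].$$

Apply Lemma 2 in each cube, with $\Lambda=2\sqrt T$ and $\delta=q^{-C}$. Finally, Lemma 1 and **B3** give

$$\bar D(\bar x_q)\ge f(\bar x_q,z)-c^*(z)-CC_f\bar h^p.$$

Together with the last claim of Lemma 4, this proves (6). If $\beta d<3/4$, then $b\ge\sqrt T\log q$ for large $q$, so the second term dominates the third. ■

### 5.2 A cost that the predictor can steer

We now show that the dependence on $n$ in (6) is necessary. From here on $d=1$, and the responses are independent of the predictors. Each response contains a number $\xi$ that is uniform on $[1,2]$.

The construction uses only the following properties of the non-negative weights:

- They are independent of the responses.
- There are deterministic bounds $\omega_l(z)\le B_l<\infty$.
- For each fixed $z$, the map $v_l$ is almost surely continuous at $z$.

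Tapered weights have these properties. For the last one, note that if the denominator in (3) vanishes at a fixed $z$, then almost surely it vanishes near $z$.

Consider a window $\{L,\dots,L+T-1\}$ with $L\ge1$ and step size $T^{-1/2}$. Call an event $\mathcal E$, determined by the weights, *regular* for this window if on $\mathcal E$, for $L-1\le l<L+T$, the map $v_l$ is injective and $\frac12\le\omega_l\le2$. By Lemma 3, $\mathcal E_{q-1}\cap\mathcal E_q$ is regular for $I_q$.

The first ingredient is a version of Feldman's construction [8].

**Lemma 5 (Unobserved directions).** *Let $\kappa,T$ be positive integers, and split the coordinates of $\mathbb R^{64\kappa T}$ into $T$ equal blocks. There are a finite set $\mathcal U$ and non-negative unit vectors $a_{u,t}$, for $u\in\mathcal U$ and $1\le t\le T$, such that:*

*(1) $a_{u,t}$ is supported in block $t$, and $\sum_t\langle a_{u,t},a_{u',t}\rangle\le T/32$ for $u\ne u'$.*

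*(2) Draw at most $\nu$ independent subsets of $\mathcal U$, each containing every element independently with probability $\pi\le\min\{\frac12,\kappa T/(8192\nu)\}$. With probability at least $1-\exp(-e^{\kappa T/4096})$, some $u$ belongs to none of them.*

*Proof.* See the Appendix. ■

The second ingredient is a scalar coordinate, which we call a *register*. Choose $r\in(0,\frac12]$ and $\lambda>0$ with

$$3\lambda\sum_{l<L+T}\gamma_lB_l<r. \tag{8}$$

Define the *free path* of the register by

$$\sigma_0(z)=0,\qquad\sigma_{l+1}(z)=\sigma_l(z)+\gamma_l\lambda\sum_iv_{l,i}(z)\,(\xi_{l,i}-\sigma_l(z)). \tag{9}$$

Up to time $L+T$, this path is non-decreasing and stays in $[0,r)$. Let $\alpha\in[0,r)$ be a constant such that, on the regular event $\mathcal E$,

$$\alpha<\frac\lambda2\sum_{l<L}\gamma_l\omega_l(z)\quad\text{for all }z. \tag{10}$$

Then $\sigma_L(z)>\alpha$ on $\mathcal E$. The choice $\alpha=0$ is always allowed.

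A *table* over a finite alphabet $A$ is a finite family of disjoint closed intervals in $(\alpha,r)$, called *cells*. Each cell has a label in $A$ and a *core*, which is an open interval whose closure lies in the interior of the cell. We say that $z$ *reads* the word $(a^1,\dots,a^T)\in A^T$ if

- $\sigma_l(z)$ lies in no cell for $l<L$, and
- $\sigma_{L+t-1}(z)$ lies in the core of a cell labeled $a^t$, for $1\le t\le T$.

**Lemma 6 (Every word is read).** *Let $\mathcal E$ be regular, and suppose (8) and (10) hold. Let $\mathcal J$ be a finite family of non-empty open subintervals of $[0,1]$, and let $\delta>0$. There is a deterministic table with the following property. With probability at least $\mathbb P(\mathcal E)-\delta$, the event $\mathcal E$ occurs and, for every word and every $J\in\mathcal J$, all points of some non-empty open subset of $J$ read that word.*

*Proof.* Choose first $\epsilon\in(0,1)$ and then an integer $M$ so that

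$$|\mathcal J|\Big[2\epsilon L+|A|^T\big(1-(\epsilon/|A|)^T\big)^{M/2}\Big]\le\delta/2. \tag{11}$$

Fix $M$ test points in each $J$, all distinct. For a test point $z$, call $\sigma_l(z)$ an *early value* if $l<L$, and a *late value* if $L\le l<L+T$.

Almost surely on $\mathcal E$, each late value differs from every other early or late value. To see this, compare a late value $\sigma_l(z)$ with $\sigma_{l'}(z')$, where $l'\le l$ and $(l',z')\ne(l,z)$. Condition on the weights and on all responses before batch $l-1$. The difference is then affine in $(\xi_{l-1,i})_i$, with gradient

$$\gamma_{l-1}\lambda\,v_{l-1}(z)\ \text{ if }l'<l,\qquad \gamma_{l-1}\lambda\,(v_{l-1}(z)-v_{l-1}(z'))\ \text{ if }l'=l.$$

Both vectors are non-zero on $\mathcal E$, and $(\xi_{l-1,i})_i$ has a density. The same argument shows that late values have no atoms on $\mathcal E$.

Partition $(\alpha,r)$ into sufficiently short intervals. Shrink them slightly to obtain cells, and shrink these slightly to obtain cores. By the preceding paragraph, this can be done so that the following event has probability at least $\mathbb P(\mathcal E)-\delta/2$: the event $\mathcal E$ occurs, and each late value lies in the core of a cell that contains no other early or late value.

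Now keep each cell independently with probability $\epsilon$, and give each kept cell an independent uniform label. Fix data in the event just described. Call a test point *quiet* if none of its early values lies in a kept cell. A test point fails to be quiet with probability at most $\epsilon L$. By Markov's inequality, at least half of the $M$ test points of a given $J$ are quiet, except with probability $2\epsilon L$.

Condition on the cells that contain early values. The cells that contain late values are distinct from these and from one another. Hence the quiet test points read a given word independently, each with probability $(\epsilon/|A|)^T$. By (11), every word is read in every $J$, except with probability $\delta/2$.

Fubini's theorem now gives a deterministic table with the required success probability. Reading a word is an open condition on the free path, and the free path is almost surely continuous in $z$ at the test points. This gives the open sets. ■

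We can now define the cost. A *module* consists of a window, a register, the vectors of Lemma 5, a probability $\pi$, and a table over the alphabet $\{a_{u,t}\}$. We allow one module or countably many, indexed by $g$, with $r_g=2^{-g}$ and $\sum_g\lambda_g\le1/12$.

Module $g$ has a scalar coordinate $s^g$ and a vector coordinate $y^g$ in the space of Lemma 5. Write $x=(s,y)$ and

$$X=\prod_g[0,r_g]\times\{y\ge0:\|y\|\le R\},\qquad R^2=1-\sum_gr_g^2\ge\frac23.$$

Projection onto the last factor takes the positive part and then rescales it if its norm exceeds $R$.

Let $a_{g,j}$ denote the label of cell $j$ of module $g$. Choose a smooth function $\varphi_{g,j}:\mathbb R\to[-1,1]$ that equals $1$ on the core and $-1$ outside the cell. Choose $0<\eta_g\le\lambda_g$ such that $\eta_g|\varphi_{g,j}'|\le\lambda_g/2$ and $\eta_g|\varphi_{g,j}''|\le\lambda_g$ for all $j$. Let $\psi(s)=s^2/2$ for $|s|\le1$, and $\psi(s)=|s|-\frac12$ otherwise. Within each module, define the unit vectors $\bar a_u=T^{-1/2}\sum_ta_{u,t}$.

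The response is $W=(\xi,(\mathcal V_g)_g)$, where $\mathcal V_g$ contains each $u\in\mathcal U_g$ with probability $\pi_g$, and all choices are independent. The sets can be generated from one uniform random variable, so $W$ may be taken uniform on a square. The cost is

$$F(x,W)=\sum_g\lambda_g(\psi(s^g)-\xi s^g)+\tfrac13\Phi(x)+\tfrac13H(y,W), \tag{12}$$

where

$$\Phi(x)=\max\Big\{0,\ \sup_{g,j}\big[\eta_g\varphi_{g,j}(s^g)-\langle a_{g,j},y^g\rangle\big]\Big\},$$

$$H(y,W)=\max\Big\{0,\ \sup_{g,\,u\in\mathcal V_g}\big[\langle\bar a_u,y^g\rangle-\tfrac1{36}\big]\Big\}.$$

Each function $\lambda_g\psi+\eta_g\varphi_{g,j}/3$ is convex, because $\psi''=1$ on every cell. The first two terms of (12) therefore form a supremum of convex functions, and $F$ is convex. Its Lipschitz constant is at most $\frac14+\frac13(1+\frac1{24})+\frac13<1$. Also $F(0,W)=0$. Thus **B1** holds, and **B3** holds with $C_f=0$.

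Any group of coordinates of a subgradient is a subgradient of the corresponding restriction of $F$. Restricting to one module at a time gives two facts, valid on $X$ for every choice of $G$.

**(F1)** The $s^g$ component of $G$ is within $\lambda_g/6$ of $\lambda_g(s^g-\xi)$. Hence, before clipping at $r_g$, a step raises $s^g$ by an amount between $\gamma_l\omega_l\lambda_g/3$ and $3\gamma_l\omega_l\lambda_g$. If $s^g$ lies in a core or in no cell, the component equals $\lambda_g(s^g-\xi)$ exactly.

**(F2)** If $s^g$ lies in no cell, all terms of module $g$ in $\Phi$ are negative, so $\Phi$ is locally constant in $y^g$. Since $H$ is coordinatewise non-decreasing, the $y^g$ component of $G$ is then non-negative. It is zero if, in addition, $y^g=0$.

**Lemma 7 (Steering).** *Fix a module $g$, an element $u\in\mathcal U_g$ and a value $z$. Suppose that:*

*(1) $z$ reads $(a_{u,1},\dots,a_{u,T})$, and $\frac12\le\omega_l(z)\le2$ in the window of module $g$.*

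*(2) No observation in that window with positive weight at $z$ has $u\in\mathcal V_g$.*

*(3) During that window, no other register lies in a cell of its own module.*

*Then the average of $x_{L+1},\dots,x_{L+T}$ has optimality gap at least $\pi_g/108-\sum_{g'}\lambda_{g'}$. The same holds if $x_L$ is included in the average.*

*Proof.* By **F1**, **F2** and induction, $s^g$ follows its free path and $y^g=0$ up to time $L$. We claim that the register continues to follow its free path, and that after $t$ steps of the window

$$y^g=T^{-1/2}\sum_{j\le t}\theta_{j,t}\,a_{u,j},\qquad \tfrac16\big(1+\tfrac2{3T}\big)^{-t/2}\le\theta_{j,t}\le\tfrac23. \tag{13}$$

Suppose this holds after $t-1$ steps. The register lies in a core labeled $a_{u,t}$, and block $t$ of $y^g$ is still zero. The corresponding term of $\Phi$ equals $\eta_g>0$, and all its other terms are negative. For $u'\ne u$, Lemma 5 gives

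$$\langle\bar a_{u'},y^g\rangle\le\tfrac23\cdot\tfrac1{32}<\tfrac1{36}.$$

By hypothesis (2), $H$ is therefore locally constant in $y^g$ for every observation with positive weight.

Before projection, the step thus adds $(\omega_l/3)T^{-1/2}a_{u,t}$ to $y^g$, where $\omega_l/3\in[\frac16,\frac23]$. By hypothesis (3) and **F2**, no other coordinate of $y$ increases. The positive part of the new vector has squared norm at most $R^2+4/(9T)$. Projection therefore multiplies it by a factor between $(1+\frac2{3T})^{-1/2}$ and 1. Together with **F1**, this proves the claim.

Since $e^{-1/3}>2/3$, all coefficients in (13) are at least $1/9$. Hence $\langle\bar a_u,y^g\rangle\ge t/(9T)$ after $t$ steps, and this inner product is at least $1/18$ at either average.

A new response contains $u$ with probability $\pi_g$. At the averaged decision, the mean of $H/3$ is therefore at least $\pi_g/108$. The first term of (12) is at least $-\sum_{g'}\lambda_{g'}$ on $X$, the second is non-negative, and $c^*\le f(0,z)=0$. ■

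### 5.3 Lower bounds

**Theorem 3 (Necessity of the dimension term).** *Let $d=1$, fix a predictor density as in **B2**, and use tapered weights. For each $\delta>0$ there is a $q_0$ with the following property. Let $q\ge q_0$ and $n\ge65T_q$, and let $J\subset[0,1]$ be any non-empty open interval. There is an instance in $\mathbb R^n$ satisfying **B1**, with $W$ independent of $Z$, such that for every choice of subgradients, with probability at least $1-\delta$,*

$$\mathrm{gap}_q(z)\ge c\min\{1,n/\nu_q\}$$

*on a non-empty open subset of $J$.*

*Proof.* Shrink $J$ so that it lies in one cube. On $\mathcal E_q$, at most $\nu=C\nu_q$ observations of window $q$ have positive weight at some point of $J$.

Use one module, with window $I_q$ and

$$\alpha=0,\qquad \kappa=\Big\lfloor\frac{n-1}{64T_q}\Big\rfloor,\qquad\pi=\min\Big\{\frac12,\frac{\kappa T_q}{8192\,\nu}\Big\}.$$

Then $\kappa T_q\ge n/130$. Unused coordinates are fixed at zero. Choose $\lambda\le\pi/216$ satisfying (8). Apply Lemma 6 with $\mathcal E=\mathcal E_{q-1}\cap\mathcal E_q$, $\mathcal J=\{J\}$ and error $\delta/3$.

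Given the predictors, Lemma 5 provides an element $u$ missed by all relevant observations, except with probability $\exp(-e^{T_q/4096})$. Lemma 6 covers all words simultaneously, so an open subset of $J$ reads the word of this $u$. By Lemma 7, the gap there is at least $\pi/216$. The total failure probability is at most

$$Cq^{-2}+\delta/3+\exp(-e^{T_q/4096}),$$

which is below $\delta$ for large $q$. ■

**Corollary 1 (Dimension threshold and rate).** *Let $d=1$, fix a predictor density as in **B2**, and use tapered weights.*

*(1) Fix $C_f$ and $p$. Then $\sup_z\mathrm{gap}_q(z)\to0$ in probability, uniformly over instances satisfying **B1** and **B3** in dimension $n(q)$, if and only if $n(q)=o(\nu_q)$.*

*(2) Let $\beta<3/4$, let $q$ be large, and consider instances in $\mathbb R^n$ satisfying **B1** with $W$ independent of $Z$. The least bound on $\sup_z\mathrm{gap}_q(z)$ that holds with probability at least $9/10$ for all such instances lies between*

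$$c\Big(T_q^{-1/2}+\min\Big\{1,\frac n{\nu_q}\Big\}\Big)\quad\text{and}\quad C\Big(T_q^{-1/2}+\min\Big\{1,\frac n{\nu_q}\log\Big(e+\frac{\nu_q}n\Big)\Big\}\Big).$$

*Proof.* Gaps are at most 2, so both upper bounds follow from Theorem 2. If $n(q)/\nu_q$ stays bounded away from zero along a subsequence, then eventually $n(q)\ge65T_q$ along it, because $b_q\to\infty$. Theorem 3 then completes (1).

For (2), Theorem 3 supplies the dimension term when $n\ge65T_q$. For smaller $n$ we have $n/\nu_q\le65/b_q\le T_q^{-1/2}$, so it remains to obtain a gap of order $T_q^{-1/2}$. Take $X=[0,1]$, embedded in $\mathbb R^n$, with $F(x,w)=|x|$ and $G(0,w)=-1$. On $\mathcal E_q$, one of any three consecutive iterates in the window is at least $T_q^{-1/2}/2$. Their average is therefore at least $cT_q^{-1/2}$. ■

The instance in Theorem 3 depends on $q$. In infinite dimension, a single instance suffices.

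**Theorem 4 (Failure at a generic predictor value).** *Let $d=1$, fix a predictor density as in **B2**, and use tapered weights. There is an instance in $\ell^2$ satisfying **B1**, with $W$ independent of $Z$, such that for every choice of subgradients:*

*(1) For each $z$, almost surely $\mathrm{gap}_q(z)\to0$.*

*(2) Almost surely, $\limsup_q\mathrm{gap}_q(z)\ge1/432$ for all $z$ in a dense $G_\delta$ subset of $[0,1]$.*

*On the same instance, kNN and the self-normalized naive kernel converge uniformly in $z$, almost surely.*

*Proof.* All claims except (2) follow from Theorem 1. Enumerate the open subintervals of $[0,1]$ with rational endpoints as $J_1,J_2,\dots$.

We construct modules inductively, with windows $I_{q_g}$ and $q_1<q_2<\cdots$. Put $\mathcal E^g=\mathcal E_{q_g-1}\cap\mathcal E_{q_g}$ and $\tau_g=\sqrt{T_{q_g-1}}$. The number $\tau_g$ is the sum of the step sizes in window $q_g-1$. Choose $q_g$ so large that $\mathbb P(\mathcal E^g)\ge1-2^{-g}$ and, if $g>1$,

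$$3\sum_{l<L_{q_{g-1}+1}}\gamma_lB_l\le\frac{\tau_g}5,\qquad \frac{\lambda_{g'}\tau_g}6\ge r_{g'}\quad\text{for all }g'<g. \tag{14}$$

Next choose $\lambda_g\le2^{-g}/432$ satisfying (8), and put $\alpha_g=\lambda_g\tau_g/5$. Condition (10) holds, since its right side is at least $\lambda_g\tau_g/4$ on $\mathcal E^g$.

Put $\pi_g=\frac12$. By Lemma 5, we can take $\kappa_g$ so large that, with probability at least $1-2^{-g}$, some $u\in\mathcal U_g$ is missed by every observation in window $q_g$. Obtain the table from Lemma 6, with $\mathcal J=\{J_1,\dots,J_g\}$ and error $2^{-g}$. This step involves only the free path of module $g$, so the other modules do not affect it.

On $\mathcal E^g$, hypothesis (3) of Lemma 7 holds for every $z$. Indeed, by **F1** and the first inequality in (14), a later register $g'>g$ stays at or below $\alpha_{g'}$ through window $q_g$. By **F1** and the second inequality, an earlier register $g'<g$ reaches $r_{g'}$ before window $q_g$ and stays there. Neither lies in a cell.

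Hence, with probability at least $1-3\cdot2^{-g}$, there is an open set $O_g$ that meets each of $J_1,\dots,J_g$ and on which

$$\mathrm{gap}_{q_g}(z)\ge\tfrac1{216}-\tfrac1{432}=\tfrac1{432}.$$

Put $O_g=\emptyset$ otherwise. By the Borel–Cantelli lemma, almost surely each set $\bigcup_{g\ge j}O_g$ is open and dense. Baire's theorem shows that their intersection is a dense $G_\delta$ set. ■

The parameter $z$ need not be a predictor. It can also be the step size of ordinary SGD.

**Corollary 2 (One-pass SGD is not uniform in the step size).** *Let $\delta>0$, let $T\ge T_0(\delta)$, and let $J\subset[1,2]$ be any non-empty open interval. There is a stochastic program satisfying **B1** in dimension $64T+1$ with the following property. Run projected SGD from $0$ once through $T+1$ i.i.d. observations, with constant step size $\theta/\sqrt T$, and average $x_1,\dots,x_{T+1}$. With probability at least $1-\delta$, some $\theta\in J$ gives an optimality gap of at least a positive absolute constant.*

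*Proof.* In (2), take batches of size one, $\gamma_l=T^{-1/2}$ and $v_{l,1}(z)=1+z=\theta$. The sure event is regular for the window of length $T$ starting at $L=1$. Use one module with $\kappa=1$, $\alpha=0$, $\pi=2^{-14}$, and $\lambda\le\pi/216$ satisfying (8). Lemma 5 with $\nu=T+1$, followed by Lemmas 6 and 7, gives a gap of at least $\pi/216$. ■

For comparison, each fixed $\theta\in[1,2]$ gives expected gap $O(T^{-1/2})$ in every dimension [10].

## 6 Conclusions

Under **B1**–**B3**, the pointwise convergence proved by Diao and Sen extends to almost sure uniform convergence in every fixed dimension, including for the self-normalized Nadaraya–Watson weights. For kNN and the self-normalized naive kernel, the extension has no cost in the dimension. For the Epanechnikov and quartic kernels with a scalar predictor, it holds uniformly over instances exactly when $n=o(\nu_q)$.

The lower bounds are worst-case statements in exact arithmetic, and their costs have a very large number of pieces. The feasible region in Theorem 4 is bounded but not compact, and the exceptional set there has Lebesgue measure zero. For a prescribed final window $q$, rounding $z$ to a grid of mesh $\bar h_q$ restores the bound (5), by Theorem 1 and **B3**. Our results show that a dimension-free uniform guarantee requires some such change to the algorithm or a further assumption on the cost.

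We have not determined whether the logarithm in Corollary 1(2) is necessary. The exact rate for $\beta\ge3/4$ also remains open.

## Appendix

### Proof of Lemma 1

Let $F_\varepsilon(x,w)=\min_y\{F(y,w)+\|x-y\|^2/(2\varepsilon)\}$ be the Moreau envelope. It is convex, differentiable and 1-Lipschitz, and $F-\varepsilon/2\le F_\varepsilon\le F$. Let $x_z$ be the least-norm minimizer of $\mathbb E[F_\varepsilon(\cdot,W)\mid Z=z]$ over $X$, which is measurable in $z$. Put

$$A(x;z,w)=F_\varepsilon(x_z,w)+\langle\nabla F_\varepsilon(x_z,w),x-x_z\rangle,\qquad\bar A(x;z)=\mathbb E[A(x;z,W)\mid Z=z].$$

Convexity gives $A\le F$. First-order optimality gives $\bar A(x;z)\ge c^*(z)-\varepsilon/2$ on $X$. Define

$$\Xi=A-\bar A,\qquad D=(F-A)+(\bar A-c^*(z)+\varepsilon).$$

Both terms of $D$ are convex, and both are non-negative on $X$. The remaining bounds hold because $A$ is 1-Lipschitz, and $|F|\le1$ and $|A|\le7/2$ on $X$. ■

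### Proof of Lemma 2

The claim is trivial for $n\ge M$, so assume $n<M$. Let $\mathcal N$ be an $(n/M)$-net of the ball of radius 3, contained in that ball, with $|\mathcal N|\le(1+6M/n)^n$.

For each $a\in\mathcal N$, let $\ell_j=D_j-\frac12\langle a,\cdot\rangle$. Define an auxiliary sequence by $u_1=0$ and

$$u_{j+1}=\Pi_X(u_j-\eta g_j),\qquad g_j\in\partial\ell_j(u_j),\qquad\eta=\tfrac25\sqrt{(1+\Lambda)/M}.$$

Since $\|g_j\|\le5$, every admissible sequence $(y_j)$ satisfies

$$\ell_j(u_j)-\ell_j(y_j)\le\frac{\|u_j-y_j\|^2-\|u_{j+1}-y_j\|^2}{2\eta}+\frac{25\eta}2.$$

Also $\|u_{j+1}-y_{j+1}\|^2-\|u_{j+1}-y_j\|^2\le4\|y_{j+1}-y_j\|$. Summation gives

$$\sum_j[\ell_j(u_j)-\ell_j(y_j)]\le10\sqrt{(1+\Lambda)M}. \tag{15}$$

Any random variable $Y\in[0,10]$ satisfies $\mathbb Ee^{-Y/10}\le e^{-\mathbb EY/20}$. Since $u_j$ depends only on $D_1,\dots,D_{j-1}$, successive conditioning gives

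$$\mathbb E\exp\Big(\tfrac1{10}\sum_j\big[\tfrac12\bar D(u_j)-D_j(u_j)\big]\Big)\le1.$$

Hence, with probability at least $1-\delta$, for all $a\in\mathcal N$,

$$\sum_jD_j(u_j)\ge\tfrac12\sum_j\bar D(u_j)-10\log(|\mathcal N|/\delta). \tag{16}$$

Given $(y_j)$, choose $a$ within $n/M$ of a subgradient of $\bar D$ at $\bar y$. Then $\bar D(u)-\langle a,u-\bar y\rangle\ge\bar D(\bar y)-2n/M$ for all $u\in X$. By (15) and (16),

$$\begin{aligned}\sum_jD_j(y_j)&\ge\sum_j\big[D_j(u_j)-\tfrac12\langle a,u_j-\bar y\rangle\big]-10\sqrt{(1+\Lambda)M}\\&\ge\tfrac M2\bar D(\bar y)-n-10\log(|\mathcal N|/\delta)-10\sqrt{(1+\Lambda)M}.\end{aligned}$$

Rearranging proves the lemma. ■

### Proof of Lemma 3

For bounded $q$, take $\mathcal E_q=\emptyset$ and enlarge $C$. Assume now that $q$ is large. Within window $q$, we have $N_l\asymp q^2$ and $h_l\asymp\bar h_q$.

The number of predictors of one batch in one cube is binomial with mean of order $b_q$, which grows as a positive power of $q$. There are polynomially many batches and cubes. The Chernoff bound proves (1), since the predictors are almost surely distinct.

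Both tapered kernels are Lipschitz and bounded by 1. They vanish outside the unit ball and are at least $9/16$ on the ball of radius $\frac12$. By (1), the denominator in (3) is of order $b_q$ for every $z$, and by **B2** so is its expectation. This gives the bounds on individual weights in (2). It also gives (3), because the numerators and both denominators have Lipschitz constants polynomial in $q$.

For self-normalized weights, $\omega_l=1$. For the other normalization, $\mathbb E\omega_l(z)=1$, and the Chernoff bound gives $\omega_l(z)\in[\frac23,\frac32]$ except with probability $2e^{-cb_q}$. A union bound over a grid of polynomial size, together with (3), completes (2).

For (4), suppose $v_l(z)=v_l(z')$. Take distinct predictors $Z,Z'$ of batch $l$ in the cube containing $z$. Both have positive weight at $z$, and hence at $z'$. The function

$$t\mapsto\log K\big((t-Z)/h_l\big)-\log K\big((t-Z')/h_l\big)$$

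takes equal values at $z$ and $z'$. Since $\log K$ is strictly concave on $(-1,1)$, this function is strictly monotone on the interval where both terms are finite. Thus $z=z'$. ■

### Proof of Lemma 5

Let $\mathcal U\subset\{1,\dots,64\}^{\kappa T}$ be a maximal set in which any two words agree in at most $\kappa T/32$ positions. By Hoeffding's inequality, the fraction of all words that agree with a given word in more positions is at most $e^{-\kappa T/2048}$. Maximality gives $|\mathcal U|\ge e^{\kappa T/2048}$.

Index the coordinates by pairs (position, symbol), and put

$$a_{u,t}=\kappa^{-1/2}\sum_{j=(t-1)\kappa+1}^{t\kappa}e_{(j,u_j)}.$$

Then $\sum_t\langle a_{u,t},a_{u',t}\rangle$ is the number of agreements divided by $\kappa$, which proves (1).

In (2), each $u$ is missed independently, with probability at least $(1-\pi)^\nu\ge e^{-2\pi\nu}\ge e^{-\kappa T/4096}$. The probability that no element is missed is at most $\exp(-|\mathcal U|e^{-\kappa T/4096})\le\exp(-e^{\kappa T/4096})$. ■
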